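# Model Size, Binary Variables, and Capacity in Vehicle Routing on Trees

Claude

*Autonomous unpublished manuscript*

**Summary.** Chandran and Raghavan gave two compact integer programs for the capacitated vehicle routing problem on trees (TCVRP). Both struggle when all demands are equal, although packing is then trivial. We ask how large an exact model must be if it has far fewer binary variables than customers. For $n$ customers, fixed integer capacity $C$, and fixed $\varepsilon\in(0,1]$, we build models with at most $n^{1-\varepsilon}$ binary variables and size $n^{O(1+\varepsilon C)}$. For every sufficiently large fixed $C$, we prove that $n^{\Omega(\varepsilon C)}$ inequalities are necessary, even with unit demands. This bound uses no complexity assumption and covers all mixed-binary linear models in which the arc lengths enter only through the objective. The same construction shows that the unit-demand TCVRP, with unary lengths and parameter $C$, is XALP-complete and hence W[1]-hard. We also show that the unit-demand problem can be solved in time $2^{O(\sqrt n)}$. Under the Exponential Time Hypothesis, this exponent and the one in the known bound $n^{O(C)}$ are optimal up to constant factors.

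**Key words:** Capacitated vehicle routing on trees; mixed-binary formulations; extension complexity; parameterized complexity.

## 1 Introduction

In the capacitated vehicle routing problem on trees (TCVRP), identical vehicles of capacity $C$ leave a depot at the root of a tree to serve $n$ customers with integer demands. Each customer is served by one vehicle, and the total distance is to be minimized. The problem is due to Labbé et al. [16], who observed that it contains bin packing.

Chandran and Raghavan [8] sought formulations of the TCVRP that can be written out in full and handed to a general purpose solver. They gave two, each with up to quadratically many binary variables, and noted that some of these variables may be made continuous. Their experiments contain a surprise. On 60-node trees with equal demands and room for three customers per vehicle, neither formulation solved any of ten instances within an hour. Yet routing one vehicle on a tree is trivial, and so is packing equal demands.

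This suggests a question. *If the demands are equal and the capacity is fixed, can most of the binary variables be removed without making the model much larger?*

Previous work gives only part of the answer. For fixed $C$, the dynamic program of Becker et al. [2] takes time $n^{O(C)}$ on graphs of bounded treewidth. Approximation schemes avoid this dependence on $C$ in the exponent [9, 19]. So does bin packing, which can be solved exactly in time $f(C)n^{O(1)}$ by integer programming in fixed dimension [17]. Döring et al. [10] classify vehicle routing problems by their parameterized complexity, but leave undecided whether treewidth and capacity together admit such a running time. Their hardness results for the TCVRP come from bin packing and need a large capacity. For bin packing with few bins and a large capacity, Bringmann et al. [6] recently obtained a tight exponent, improving on Jansen et al. [14].

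Lower bounds on the number of integer variables are known for matching and the traveling salesman problem on complete graphs [7, 12], and for stable set and knapsack [20]. These results allow general integer variables, whereas we treat binary ones. They concern problems with no polynomial-size linear program, and so do not address trees with fixed capacity.

We obtain three results.

1. For fixed $C$ and $\varepsilon$, a model with $n^{1-\varepsilon}$ binary variables can have size $n^{O(1+\varepsilon C)}$. If $C$ is sufficiently large and the constraints do not depend on the arc lengths, it must have size $n^{\Omega(\varepsilon C)}$, even for unit demands. Thus no fixed polynomial size suffices for all capacities.
2. With unary lengths and parameter $C$, the TCVRP is XALP-complete, even for unit demands. With general demands it is XNLP-complete on a path. Unless FPT = W[1], this settles the case left by [10] in the negative, already for treewidth one.
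3. If the total demand is at most $mC$, the problem can be solved with $\binom{m+C}{C}^{O(1)}$ operations. Conversely, for all sufficiently large $m$ and $C$, whatever their ratio, unit-demand instances can encode every 3-CNF formula with up to $c\log\binom{m+C}{C}$ clauses, where $c>0$ is absolute. Under the Exponential Time Hypothesis (ETH), this gives the tight bounds $n^{\Theta(C)}$ for large fixed capacity and $2^{\Theta(\sqrt n)}$ for unit demands and arbitrary capacity.

The main tool encodes a system of $k$ linear equations, with any number of binary unknowns, using capacity only $O(k)$. The left-hand side of an equation is recorded as the *number* of vehicles that have a particular amount of room left.

Section 2 fixes notation. Section 3 develops our formulations, and Section 4 describes the encoding. Section 5 derives the bound on model size, and Section 6 the bounds on running time. Section 7 concludes.

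## 2 Preliminaries

As in [8], the tree hangs downward from a depot of degree 1. The other nodes form the set $N$ of customers, with integer demands $1\le D_v\le C$. Let $T(v)$ consist of $v$ and its descendants. *Arc $v$* joins $v$ to its parent and has length $L_v\ge0$. In a *unit instance* every $D_v$ is 1. Equal demands $D$ give a unit instance of capacity $\lfloor C/D\rfloor$.

A solution partitions $N$ among vehicles, each with load at most $C$. The *traffic* $u_v$ is the number of vehicles that serve some customer in $T(v)$. With depth-first routes, the solution costs $2\sum_v L_vu_v$ [8, Lemma 1]. Define
$$P=\operatorname{conv}\{\text{traffic vectors of solutions}\}+\mathbb R_+^N .$$
Let $m=\lceil\sum_vD_v/C\rceil$. Combining two vehicles whose loads fit together never increases traffic. Hence every vertex of $P$ comes from a solution with at most $2m$ vehicles.

A *model* consists of linear constraints on continuous and binary variables, together with affine functions $u_v$ of these variables. We require that minimizing $2\sum_vL_vu_v$ give the optimal cost for every $L\ge0$. By separation, this is equivalent to two conditions: every feasible point has $u\in P$, and every vertex of $P$ is attained. The *size* is the number of variables and constraints. The constraints may depend arbitrarily on the tree, the demands, and the capacity. Both formulations in Sections 3 and 4 of [8] are models.

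The following lemma lets us use unequal demands in our constructions.

**Lemma 1.** *Suppose every demand of an instance $I$ is at least $C/\rho$, where $\rho$ is an integer, and let $\sigma=\rho+2$. Form a unit instance $I'$ of capacity $\sigma C$ by hanging a path of $\sigma D_v-1$ new customers from each customer $v$. Then the face of $P(I')$ on which all new arcs have traffic 1 is $P(I)\times\{\mathbf 1\}$.*

*Proof.* Traffic is always at least 1, so this is a face. A solution of $I$ extends to $I'$ by serving each new path together with its customer $v$.

Conversely, suppose that each new path is served by one vehicle. Let $S$ be the set of old customers whose paths a given vehicle serves. Every $S'\subseteq S$ with $|S'|\le\rho+1$ satisfies
$$\sigma\sum_{v\in S'}D_v\le\sigma C+|S'|<\sigma(C+1),$$
so its demand in $I$ is at most $C$. Any $\rho+1$ customers have demand above $C$. Therefore $|S|\le\rho$, and $S$ is a feasible load. These sets form a solution of $I$ with no more traffic on any old arc. □

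The instance $I'$ has the same value of $m$. If $I$ has integer lengths, give each new arc length $1+n\sum_vL_v$. Every optimal solution then lies on the face, so the two optimal costs differ by a known constant.

## 3 Profile Formulation

Our formulation counts vehicles by load instead of naming them. The recursion behind it is the familiar one (see [2]), and its conversion to a linear program follows Martin et al. [18].

First build a binary *merge tree* whose leaves are the customers and in which every $T(v)$ is the leaf set of some node. To do so, join each customer to the merge trees of its children, one at a time. The *profile* of a solution at a node $w$ is the vector $f\in\mathbb Z_+^C$, where $f(a)$ counts the vehicles that deliver exactly $a$ units to the leaves under $w$. The traffic there is $|f|=\sum_af(a)$.

Let $e_a$ denote a unit vector. A triple of profiles $(f',f'',f)$ is *compatible* if there are integers $z_{ab}\ge0$, for $a,b\ge1$ with $a+b\le C$, such that
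$$\sum_bz_{ab}\le f'(a),\qquad \sum_az_{ab}\le f''(b),\qquad f=f'+f''+\sum_{a,b}z_{ab}(e_{a+b}-e_a-e_b).\tag{1}$$
Here $z_{ab}$ counts vehicles that deliver $a$ units under one child and $b$ under the other. An assignment of profiles comes from a solution exactly when each leaf $v$ has profile $e_{D_v}$ and each internal node is compatible with its children.

**Input Parameters**

- $s$: a limit on the number of vehicles.
- $\mathcal F_w$: the profiles permitted at $w$. This is $\{e_{D_v}\}$ at leaf $v$, and $\{f:|f|\le s\}$ elsewhere.

**Decision Variables**

- $\lambda_{w,f}\ge0$: the weight of profile $f\in\mathcal F_w$.
- $\mu_{w,f',f'',f}\ge0$: the weight of a compatible triple of permitted profiles at an internal node $w$ with children $w',w''$.

The constraints, for all applicable indices, are
$$\sum_f\lambda_{w,f}=1,\tag{2}$$
$$\sum_{f'',f}\mu_{w,f',f'',f}=\lambda_{w',f'},\qquad \sum_{f',f}\mu_{w,f',f'',f}=\lambda_{w'',f''},\qquad \sum_{f',f''}\mu_{w,f',f'',f}=\lambda_{w,f}.\tag{3}$$
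The traffic at $w$ is expressed as $\sum_f|f|\lambda_{w,f}$.

Constraint (2) makes $\lambda_w$ a probability distribution, and (3) makes neighboring distributions agree. Given a feasible point, draw the root profile from $\lambda$. Then work downward, drawing the profiles of the children from $\mu_w$ conditioned on the profile at $w$. This produces a random solution with marginals $\lambda$. Hence, for $s\ge\min(n,2m)$, we have a model with no binary variables.

**Theorem 1.** *Let $\Phi=\binom{m+C}{C}$. Every instance has a model of size $\Phi^{O(1)}$ without binary variables, and can be solved with $\Phi^{O(1)}$ arithmetic operations. For unit instances, both bounds can be taken to be $2^{O(\sqrt n)}$.*

*Proof.* Take $s=2m$. There are $\binom{2m+C}{C}\le\Phi^2$ profiles, and $n\le mC\le\Phi^2$. This bounds the size.

Put $e_0=0$. A nonzero triple is compatible exactly when subtracting some $(e_a,e_b,e_{a+b})$, with $a,b\ge0$ and $1\le a+b\le C$, leaves a compatible triple. Compatibility can therefore be tabulated in $\Phi^{O(1)}$ operations. The cheapest assignment of profiles is then found from the leaves upward.

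In a unit instance we may assume $C\le n$, so $mC\le2n$. Finally,
$$\Phi=\sum_j\binom mj\binom Cj\le\sum_j\frac{(mC)^j}{(j!)^2}\le e^{2\sqrt{mC}}.\qquad □$$

### 3.1 Adding Binary Variables

A piece of the tree with few customers changes the loads of few vehicles. We can therefore use small profiles inside each piece, and join the pieces with binary variables.

**Theorem 2.** *Fix $C$ and $\varepsilon\in(0,1]$. For all sufficiently large $n$, every instance with at most $n$ customers and capacity at most $C$ has a model with at most $n^{1-\varepsilon}$ binary variables and size at most $n^{1+7\varepsilon C}$.*

*Proof.* Let $r=\lceil n^{2\varepsilon}\rceil$. If there are at most $r$ customers, use (2)–(3) with $s=r$.

Otherwise, call a node of the merge tree *large* if it has more than $r$ leaves, and a *fork* if both its children are large. There are fewer than $n/r$ forks, and the other large nodes form $O(n/r)$ vertical paths. Attach to each node of these paths the subtrees of its children that are not large. These contain at most $2r$ leaves.

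Cut each path greedily into segments with at most $3r$ attached leaves, so that all but one segment of the path have at least $r$. A segment with its attached subtrees is a *cluster*. There are $O(n/r)$ clusters. The lowest node of a segment has at most one large child, called the *inlet*.

Write (2)–(3) for each cluster with $s=3r$, treating the inlet as a leaf that may take any profile with at most $3r$ vehicles. Let $h$ and $h'$ be the profiles at this leaf and at the top of the cluster. For each binary digit of each entry of $h$ and $h'$, introduce a binary variable and equate it to the expectation of that digit under $\lambda$. A digit with expectation 0 or 1 is constant, so these variables determine $h$ and $h'$.

Introduce a continuous vector $F_w$ at every fork and cluster top. For each cluster impose
$$h\le F_{\rm inlet},\qquad F_{\rm top}=F_{\rm inlet}-h+h',$$
where $F_{\rm inlet}=h=0$ if there is no inlet. At each fork impose (1) on the vectors $F$, writing each $z_{ab}$ in binary. The traffic at a fork is $|F_w|$. In a cluster it is $\sum_f|f|\lambda_{w,f}$, increased by $|F_{\rm inlet}-h|$ at the nodes of the segment.

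At a feasible point, every $F_w$ is a nonnegative integer vector, by induction upward. Draw profiles in each cluster as before, and add $F_{\rm inlet}-h$ at the inlet and along the segment. Adding the same nonnegative integer vector to a parent and one child preserves compatibility. We obtain a random solution with expected traffic $u$, so $u\in P$.

Conversely, take any solution. In each cluster, use the profiles of only those vehicles that serve a customer of the cluster. There are at most $3r$ of them. The loads of the other vehicles do not change along the segment. This gives a feasible point with the same traffic as the solution.

The model has $O(C^2(n/r)\log n)$ binary variables and size $O(n(3r+1)^{3C}+C^2n\log n)$. Both meet the stated bounds for large $n$. □

## 4 Encoding Linear Equations

Consider a system $Ax=b$ in binary unknowns. Assume that $A$ is a nonnegative integer matrix with no zero row or column. Let $R_i=\sum_jA_{ij}$ and $W=\sum_iR_i$, and assume that each $b_i$ is an integer in $[0,R_i]$.

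A *$k$-layout* is a rooted tree whose nodes are the rows and columns, with a label $\ell(i)\in\{1,\dots,k\}$ on each row. Whenever $A_{ij}>0$, row $i$ must be the nearest ancestor of column $j$ with label $\ell(i)$. For example, a system with at most $k$ rows has a $k$-layout on a path: give the rows distinct labels and put them above all the columns.

Given a $k$-layout, set
$$U=3k+3,\qquad C=16U .$$
We replace each node of the layout by a path of customers, attaching the paths of its children to the bottom of that path.

**Columns.** Let column $j$ have sum $a$. Define
$$(\delta_1,\dots,\delta_{2a+1})=(0,1,2,1,2,\dots,2,1,0),$$
which is $(0,1,0)$ when $a=1$. Step $t\in\{1,\dots,2a\}$ is *rising* if $\delta_{t+1}=\delta_t+1$, and *falling* otherwise. There are $a$ steps of each kind. Assign $A_{ij}$ of the rising steps to each row $i$, and put $c_t=3\ell(i)$ for these steps. Put $c_t=1$ for falling steps.

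The path of the column consists of stages $1,\dots,2a+1$, from bottom to top. They contain the following customers.

| Customer | Stages | Demand |
|---|---|---|
| head | $1\le t\le2a$ | $9U-c_t-\delta_{t+1}$ |
| light link | $1\le t\le2a+1$ | $2U$ for odd $t$, and $4U$ for even $t$ |
| heavy link | $2\le t\le2a$ | that of the light link, plus $\delta_t$ |

The head is lowest in its stage, except that the heavy link of stage 2 is placed directly below the head of stage 2. The arc between these two customers is the *probe* of column $j$.

**Rows.** The path of row $i$ has $R_i$ customers, called *tails*. Of these, $b_i$ have demand $U+3\ell(i)+1$, and the others have demand $U+3\ell(i)$.

**Top.** Between the root of the layout and the depot, put a path of $W$ more tails. Of these, $\sum_ib_i$ have demand $U$, and the others have demand $U+1$.

There are $2W$ heads, $2W$ links in odd stages, $2W$ links in even stages, and $2W$ tails. Summed over all columns, the heads have demand $18UW-\sum c_t-\sum\delta_t$, and the links have demand $12UW+\sum\delta_t$. The tails have demand $2UW+\sum c_t$. The total is therefore $2WC$.

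A head leaves room $7U+c_t+\delta_{t+1}<8U=C/2$, so no two heads share a vehicle. If $H_v$ is the number of heads in $T(v)$, every solution has $u_v\ge H_v$. Call a solution *tight* if equality holds on every arc other than the probes.

**Lemma 2.** *The traffic vectors of tight solutions correspond to the binary solutions of $Ax=b$. The vector corresponding to $x$ has $u_v=H_v+x_j$ on the probe $v$ of each column $j$.*

*Proof.* Take a tight solution. By tightness at the top arc, it has $2W$ vehicles. Each has one head and is full.

The room left by a head is less than $8U$, so a vehicle has at most one link from an even stage. By counting, it has exactly one. Its remaining room is less than $4U$, so in the same way it has exactly one link from an odd stage. Less than $2U$ then remains, and it has exactly one tail.

Within a column, let vehicle $t$ be the one serving the head of stage $t$. We claim that its links come from stages $t$ and $t+1$ of that column. Argue upward, assuming the claim for all columns below. Their vehicles can take no more links. By tightness, a link of stage $t$ must then use one of the vehicles $1,\dots,t$. For the heavy link of stage 2, this follows from tightness on the arc above the head of that stage.

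Thus vehicle 1 takes the link of stage 1. When we reach stage $t$, with $2\le t\le2a$, vehicles $1,\dots,t-2$ already have both their links. The two links of stage $t$ cannot share a vehicle, so they go to vehicles $t-1$ and $t$. The last link goes to vehicle $2a$. This proves the claim.

For $2\le t\le2a$, let $y_t=1$ if vehicle $t$ takes the heavy link of stage $t$, and let $y_t=0$ otherwise. Put $y_1=y_2$ and $y_{2a+1}=y_{2a}$. The links of vehicle $t$ have total demand $6U+\delta_ty_t+\delta_{t+1}(1-y_{t+1})$. Since the vehicle is full, its tail has demand
$$U+c_t+\delta_{t+1}y_{t+1}-\delta_ty_t.\tag{4}$$

Suppose $y_t\ne y_{t+1}$, so that $2\le t\le 2a-1$. In a rising step $(\delta_t,\delta_{t+1})=(1,2)$, and (4) is $U+3\ell(i)+2$ or $U+3\ell(i)-1$. In a falling step $(\delta_t,\delta_{t+1})=(2,1)$, and (4) is $U+2$ or $U-1$. All four values are 2 modulo 3, and no tail has such a demand.

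Hence all the $y_t$ of column $j$ have a common value $x_j$, and its probe has traffic $H_v+x_j$. By (4), a step assigned to row $i$ takes a tail of demand $U+3\ell(i)+x_j$. A falling step takes a tail of demand $U+1-x_j$.

We next show, again arguing upward, that the tails of row $i$ go to exactly the $R_i$ steps assigned to $i$. By tightness and its demand, such a tail goes to a rising step in a column below $i$, assigned to a row $i'$ with the same label. By the definition of a layout, either $i'=i$ or $i'$ is below $i$. In the second case, the steps of $i'$ are already taken by its own tails. So $i'=i$. Counting the larger tails of row $i$ now gives $\sum_jA_{ij}x_j=b_i$.

Conversely, suppose $Ax=b$. Assign the links of each column $j$ according to $y_t=x_j$. The tails of each row match the values (4) of its steps. The top tails match the falling steps, since $\sum_{i,j}A_{ij}x_j=\sum_ib_i$. Every link and tail lies above the head of its vehicle, except the heavy link of stage 2 when $x_j=1$. That exception affects only the probe, so the solution is tight and has the stated traffic. □

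Give the probes length 0 and all other arcs length 1. The system is then solvable exactly when the optimal cost is $2\sum_vL_vH_v$.

All demands are at least $C/16$. Lemma 1 therefore gives an equivalent unit instance with
$$\text{capacity }864(k+1)\qquad\text{and}\qquad m=2W.\tag{5}$$
If the layout is a path, the first instance is a path and the unit instance has maximum degree 3.

## 5 Lower Bound on Model Size

Let $\mathrm{COR}_q=\operatorname{conv}\{yy^{\mathsf T}:y\in\{0,1\}^q\}$. We use two published results.

- Every polyhedron that maps affinely onto $\mathrm{COR}_q$ needs at least $1.5^q$ inequalities. This is due to Kaibel and Weltge [15], who sharpened the bound of Fiorini et al. [11].
- If each of $t$ nonempty polytopes is an affine image of a polyhedron with $S$ inequalities, then the convex hull of their union is an affine image of a polyhedron with at most $t(S+1)$ inequalities. This is due to Balas [1].

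**Theorem 3.** *There are absolute constants $c>0$ and $C_0$ with the following property. Fix $C\ge C_0$ and $\varepsilon\in(0,1]$. For every sufficiently large $n$, there is a unit instance with at most $n$ customers, capacity at most $C$, and maximum degree 3, for which every model with at most $n^{1-\varepsilon}$ binary variables has at least $n^{c\varepsilon C}$ inequalities.*

*Proof.* Take $C_0=5184$, and put
$$k=\lfloor C/1728\rfloor-1\ge2,\quad \tau=\lfloor(\varepsilon/4)\log_2n\rfloor,\quad B=2^\tau,\quad q=k\tau,\quad r=\lceil n^{1-\varepsilon}\rceil .$$

We first write a system whose solutions give each index $1,\dots,k$ a value in $\{0,\dots,B-1\}$. List the unordered pairs of indices in any order. Each pair $p$ has $B^2$ columns, one for each way to give values to its two indices. Write $\mathrm{val}_i(j)$ for the value that column $j$ gives to index $i$.

For each pair, a *choice row* requires its columns to sum to 1. For each index $i$, and each two pairs $p,p'$ that are consecutive among those containing $i$, an *agreement row* requires
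$$\sum_{j\text{ of }p}\mathrm{val}_i(j)\,x_j+\sum_{j\text{ of }p'}\bigl(B-1-\mathrm{val}_i(j)\bigr)x_j=B-1 .$$

Writing the values in binary identifies the solutions with the strings $y\in\{0,1\}^q$. Any two bits of $y$ belong to the indices of some pair. Their product is the sum of $x_j$ over those columns of the pair in which both bits are 1. Thus $yy^{\mathsf T}$ is a linear function of $x$.

Lay out the columns upward along a path, pair by pair. Put each row just above the last pair it involves. Give the choice rows one label, and let the agreement rows of each index alternate between two labels reserved for that index. A column occurs only in the first choice row above it and, for each of its indices, in at most the first two agreement rows above it. We therefore have a $(2k+1)$-layout. Every column sum is at most $2B$, so $W\le k^2B^3$.

Stack $r$ independent copies of this system on one path, using the same labels, and apply (5). The capacity is $1728(k+1)\le C$. The number of customers is at most $2rk^2B^3C$, which is at most $n$ for large $n$.

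In the polyhedron $P$ of this unit instance, pass to the face of Lemma 1. Then pass to the face on which $u_v=H_v$ for all old arcs other than probes. Finally, minimize the sum of the probe coordinates. Every solution of the system has $\sum_jx_j=r\binom k2$. By Lemma 2, the resulting face $F$ is therefore a copy of the convex hull of all solutions. Its vertices correspond to the tuples $(y^1,\dots,y^r)$ of strings in $\{0,1\}^q$.

Now take a model with $S$ inequalities and at most $r$ binary variables. Add equations that confine $u$ to the affine hull of $F$. Every feasible point then has $u\in F$, and all $2^{qr}$ vertices of $F$ are attained. Some single setting of the binary variables attains at least $2^{(q-1)r}$ vertices. For some copy $g$, at least half of all strings occur as $y^g$ among these vertices.

Fix this setting and apply the affine map that gives $y^g(y^g)^{\mathsf T}$. We obtain a polytope $Q\subseteq\mathrm{COR}_q$ that contains at least half the vertices of $\mathrm{COR}_q$ and is an affine image of a polyhedron with $S$ inequalities.

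Complementing a fixed set of bits induces an affine automorphism of $\mathrm{COR}_q$. Choose $q+1$ such sets independently and uniformly. A given vertex is missed by all the corresponding images of $Q$ with probability at most $2^{-q-1}$. Some choice therefore covers all $2^q$ vertices. The two cited results give
$$(q+1)(S+1)\ge1.5^{\,q}.$$
Since $(\log_21.5)/4>1/7$, we have $S\ge n^{\varepsilon k/7}$ for large $n$. The theorem follows from $k\ge C/3456$. □

With $\varepsilon=1$, Theorems 1 and 3 show that, for large fixed $C$, the smallest exact linear program for the unit-demand TCVRP has worst-case size $n^{\Theta(C)}$.

## 6 Computational Complexity

We now consider arbitrary algorithms. In the decision version of the TCVRP, the lengths are nonnegative integers written in unary, and we ask whether the optimal cost is at most a given threshold.

### 6.1 Capacity as the Parameter

The class XNLP consists of the problems with parameter $k$ that can be solved nondeterministically in time $f(k)n^{O(1)}$ and space $f(k)\log n$, where $n$ is here the input size. The class XALP allows a stack in addition. Hardness for either class implies W[$t$]-hardness for every $t$.

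In *Target Outdegree Orientation*, we are given a graph with positive unary edge weights and a target at each vertex. We must orient the edges so that the weight leaving each vertex equals its target. With a decomposition supplied, this problem is XNLP-complete for pathwidth [3] and XALP-complete for treewidth [4]; see also [5, Table 1].

**Theorem 4.** *Parameterized by $C$, the decision version of the TCVRP is XALP-complete, even for unit instances. With general demands, it is XNLP-complete on paths.*

*Proof.* For membership, traverse the merge tree depth first and guess the integers in (1). Keep a running total of the cost, and store pending profiles on the stack. On a path no stack is needed.

For hardness, take an orientation instance with a decomposition of width $w$. We may assume that there are no isolated vertices and that no target exceeds the weighted degree. Use a column $x_{e,v}$ for each edge $e$ and each of its ends $v$. The row of $e$ requires its two columns to sum to 1. The row of $v$ requires the weighted sum of its columns to equal its target.

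Root the decomposition at a nonempty bag, choosing an end bag for a path decomposition. Working downward, give the vertices labels in $\{1,\dots,w+1\}$ that are distinct within each bag. Give all edge rows label $w+2$.

Replace each bag by a path, built upward as follows. For each edge whose ends have this bag as their highest common bag, list its two columns and then its row. Then list the rows of the vertices whose highest bag this is. Suppress empty paths.

Every bag between a column $x_{e,v}$ and the row of $v$ contains $v$. No other row on the way can therefore have the label of $v$. We have a $(w+2)$-layout, which is a path if the decomposition is one. Section 4 now gives equivalent instances of polynomial size and capacity $O(w)$.

The reduction needs only $O(w\log w+\log n)$ space. It uses a constant number of counters, and it can recompute a label by descending from the root while storing the labels of the current bag by position. □

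### 6.2 Capacity and Fleet Size Together

Call $Ax=\mathbf 1$ *sparse* if $A$ is a 0/1 matrix with between one and three ones in every row and column.

A 3-CNF formula with $s$ clauses is equivalent to a sparse system with $O(s)$ rows and columns, by the following standard translation. For each variable, a chain $z_1+z_2=z_2+z_3=\dots=1$ supplies each occurrence with its own copies of the variable and its negation. A clause $l_1\vee l_2\vee l_3$ becomes
$$\bar l_1+y_1+y_2=l_2+y_2+y_3=\bar l_3+y_3+y_4=1,$$
with four new unknowns.

**Lemma 3.** *There is an absolute constant $\alpha\ge2$ such that, for all integers $k,\tau\ge1$, a sparse system with at most $k\tau$ rows and at most $k\tau$ columns can be translated into an equivalent unit instance of either of the following kinds:*

*(i) $C\le\alpha k$ and $m\le\alpha^\tau k$;*

*(ii) $m\le\alpha k$ and $C\le\alpha^\tau k$.*

*Both translations take time polynomial in $k2^\tau$.*

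*Proof.* Divide the rows into at most $k$ groups of at most $\tau$ rows.

(i) Add the rows of each group with multipliers $1,4,4^2,\dots$. Each left-hand side is at most 3, so there are no carries and the solutions are unchanged. The new system has at most $k$ rows and $W<k4^\tau$. Apply (5).

(ii) We first reduce to distributing weighted edges among $O(k)$ vertices, and then let each vertex be a vehicle.

A column shares a row with at most six others. By greedy coloring, we can divide the columns into at most $k+7$ groups of size at most $\tau$, with no two columns of a group sharing a row. Give each row $i$ a position $p(i)\in\{0,\dots,10\tau-1\}$. Require different positions for rows that lie in the same row group or meet the same column group. A row conflicts with fewer than $10\tau$ others, so this can be done greedily. Let $\omega_i=4^{p(i)}$.

Form a multigraph with two vertices $g,\bar g$ for each row group or column group $g$. For each entry $A_{ij}=1$, join the groups of $i$ and $j$ by an edge of weight $\omega_i$, and join their barred copies by another such edge. For each column $j$ in group $g$, join $g$ to $\bar g$ by an edge of weight $\sum_iA_{ij}\omega_i$. The targets are as follows.

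| Vertex | Target |
|---|---|
| row group $g$ | $\sum_{i\in g}\omega_i$ |
| its copy $\bar g$ | $\sum_{i\in g}(R_i-1)\omega_i$ |
| column group $g$, and its copy $\bar g$ | $\sum_{j\in g}\sum_iA_{ij}\omega_i$ |

The targets sum to the total edge weight. We claim that $Ax=\mathbf 1$ is solvable exactly when each edge can be given to one of its ends so that all targets are met.

Given a solution $x$, consider column $j$ in group $g$. If $x_j=1$, give its column edge to $g$, its unbarred entry edges to the row groups, and its barred entry edges to $\bar g$. If $x_j=0$, make the opposite choices. This meets every target.

Conversely, suppose all targets are met, and let $x_j=1$ when the edge of column $j$ goes to its unbarred group $g$. At $g$, each position in use occurs in exactly two edges, an entry edge and its column edge. There are no carries in base 4, and the target digit is 1. Hence an unbarred entry edge of column $j$ goes to its row group exactly when $x_j=1$. The digits at the unbarred row groups now give $Ax=\mathbf 1$. This proves the claim.

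Number the vertices $1,\dots,K$, where $K=O(k)$, and let $E$ be the number of edges. Degrees are at most $d=4\tau$. All weights and all targets $t_v$ are less than $Z=4^{10\tau}$. Put $G=dK+1$ and $C=2(d+1)GZ$, and create the following customers:

- for each vertex $v$, a *head* of demand $C-d(GZ+v)-Gt_v$;
- for each vertex $v$, $d$ *markers* of demand $GZ+v$;
- for each edge, a *parcel* whose demand is $G$ times its weight.

The total demand is $KC$. A head leaves room less than $(d+1)GZ=C/2$.

Make head 1 the child of the depot. For each edge $vv'$, hang from head 1 a path consisting of the parcel of that edge, one marker of $v$, and one marker of $v'$. Attach all remaining customers to head 1 as leaves.

In a solution with $K$ vehicles, each vehicle is full and has one head. It has at most $d$ markers, and hence exactly $d$. Modulo $G$, the marker indices on the vehicle with head $v$ sum to $dv$. Both quantities lie in $[0,G)$, so they are equal. Thus vehicle 1 has all the markers of vertex 1, then vehicle 2 has all those of vertex 2, and so on. The parcels of vehicle $v$ have total demand $Gt_v$.

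The path of edge $vv'$ is consequently entered by at least two vehicles. It is entered by exactly two if and only if its parcel is served by vehicle $v$ or vehicle $v'$. Give the depot arc length $2E+1$, the top arc of each of these paths length 1, and all other arcs length 0. A solution of cost at most $2\bigl((2E+1)K+2E\bigr)$ must have $K$ vehicles, and so yields a distribution of the edges that meets the targets. Conversely, every such distribution gives a solution of this cost.

All demands are at least $G=C/\rho$, where $\rho=2(d+1)Z=2^{O(\tau)}$. Lemma 1 gives a unit instance with $m=K$ and capacity $(\rho+2)\rho G=k2^{O(\tau)}$. □

**Theorem 5.** *There is an absolute constant $c>0$ such that, for all integers $m,C\ge\alpha$, every 3-CNF formula with at most $c\log_2\binom{m+C}{C}$ clauses can be translated into an equivalent unit instance in time $(mC)^{O(1)}$. The instance has capacity at most $C$, and its demand fills at most $m$ vehicles.*

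*Proof.* Let $a=\min(m,C)$ and $a'=\max(m,C)$. Put $k=\lfloor a/\alpha\rfloor$ and $\tau=1+\lfloor\log_\alpha(a'/a)\rfloor$. Then $\alpha k\le a$ and $\alpha^\tau k\le a'$. Moreover,
$$\log_2\binom{m+C}{C}\le a\log_2(2ea'/a)=O(k\tau).$$
For small enough $c$, the formula gives a sparse system with at most $k\tau$ rows and at most $k\tau$ columns. Apply Lemma 3(i) if $C\le m$, and Lemma 3(ii) otherwise. □

**Corollary 1.** *Assume ETH. There is a constant $\gamma>0$ such that no algorithm solves*

*(a) all unit instances of capacity at most $C$ in time $O(n^{\gamma C})$, for any sufficiently large fixed $C$;*

*(b) all unit instances that fill at most $m$ vehicles in time $O(n^{\gamma m})$, for any sufficiently large fixed $m$; or*

*(c) all unit instances in time $O(2^{\gamma\sqrt n})$.*

*Proof.* By ETH and the sparsification lemma [13], there is an $\eta>0$ such that formulas with $s$ clauses cannot be decided in time $O(2^{\eta s})$. Let $\gamma=c\eta$, with $c$ from Theorem 5.

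For (a), take $m=C2^{\lceil s/(cC)\rceil}$. Theorem 5 applies because $\binom{m+C}{C}\ge(m/C)^C$. The instance has $n\le mC=O(2^{s/(cC)})$ customers. For large $C$, the translation and the supposed algorithm both take time $O(2^{\eta s})$, a contradiction. Part (b) is symmetric. For (c), take $m=C=\lceil s/c\rceil$, and use $\binom{2m}{m}\ge2^m$ and $n\le m^2$. □

The linear exponent in part (b) essentially follows already from the bin-packing bound of [6]. The purpose of Lemma 3(ii) is to extend Theorem 5 over the whole range $C\ge m$, including capacities only slightly larger than the fleet.

## 7 Conclusions

We asked whether equal demands and a fixed capacity allow a small model of the TCVRP with few binary variables. With $n^{1-\varepsilon}$ binary variables, size $n^{O(1+\varepsilon C)}$ is sufficient. For large fixed $C$, size $n^{\Omega(\varepsilon C)}$ is necessary when the constraints are independent of the lengths. The obstacle is the number of ways in which partial loads can be distributed over the fleet, and it remains after all symmetry between vehicles has been removed. The same count accounts for the running-time bounds of Section 6.

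The constants in our lower bounds are poor, and we have not tried to improve them. In particular, Theorem 3 does not cover the instances with 3, 5, or 10 customers per vehicle tested in [8], and we have not tested the profile formulation on them. It would be useful to know the exact exponents at these capacities, and whether Theorem 3 extends to unbounded integer variables.
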